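\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal Detection of Network Failures\\ in Edge- and Node-Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many detectors a network needs in order to notice, through pairwise probes, any $f$ failures that cut off an $\eps$ fraction of its nodes. Kleinberg, Sandler and Slivkins (2004) showed that edge connectivity $\lambda$ divides the required number by $\lambda$. Their work left open the effect of node connectivity $\kappa$ once $f>\kappa$. We first reduce the problem to that of protecting a constant fraction of the network. For edge failures, linearizing a random spanning tree, as is done in online similarity prediction, then gives the optimal bound $\Theta(f/(\lambda\eps))$, which removes a logarithmic factor. We then turn to node failures, and prove that the worst-case number of detectors is
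\[
\Theta\Bigl(\tfrac1\eps\sqrt{f(f-\kappa+1)/\kappa}\,\Bigr)\qquad\text{for all } f\ge\kappa .
\]
Thus, for $f\ge2\kappa$, node connectivity saves a factor of order $\sqrt\kappa$ and no more. Uniform sampling cannot achieve this saving. We achieve it in randomized polynomial time by also sampling from a minimum cut.
\end{abstract}

\section{Introduction}

Communication networks, overlays and sensor fields are often monitored from the inside. A few nodes host detectors, the detectors probe one another, and an alarm is raised when two of them can no longer communicate. Probing is costly, so one wants few detectors. At the same time, no event that splits the network into large parts should go unnoticed. Kleinberg~\cite{K00} formalized this task by letting an adversary delete up to $f$ nodes or edges. A \emph{detection set} must raise the alarm whenever two sets, each holding an $\eps$ fraction of the nodes, become disconnected. He showed that its size need not depend on the size of the network.

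Networks are built with redundancy, and one expects redundancy to make monitoring cheaper. Kleinberg, Sandler and Slivkins~\cite{KSS} confirmed this for edge failures: in a $\lambda$-edge-connected graph, a random sample of $O(\frac{f}{\lambda\eps}\log\frac1\eps)$ nodes suffices. For node failures in a $\kappa$-connected graph they obtained $O(\frac1\eps\log\frac1\eps)$ when $f=\kappa$, through an analysis of minimum node cuts. This leaves open whether the edge theorem has a counterpart for nodes. For instance, when $f=2\kappa$ and $\eps$ is constant, the analogy with edges suggests $O(1)$ detectors, whereas the best bound known to us is $O(\kappa)$ and makes no use of connectivity.

Our starting point is a method from online learning. A failure labels each surviving node with its component, and a probe reports whether two nodes have the same label. This is the similarity feedback studied by Gentile, Herbster and Pasteris~\cite{GHP}. To predict it, they draw a random spanning tree and lay the tree out on a line by a depth-first visit. The number of dissimilar neighbors on the line is at most twice the number of cut edges in the tree, and the expectation of the latter is small in a well-connected graph. We use the same device to choose which nodes should probe each other.

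\medskip
\noindent{\bf Our results. }
We determine the worst-case size of a detection set up to absolute constants, for every connectivity, every number of failures, and every $\eps\le1/8$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Failures & Sample size in \cite{KSS} & Optimal size\\ \hline
$f\ge\lambda$ edges & $O(\frac{f}{\lambda\eps}\log\frac1\eps)$ & $\Theta(f/(\lambda\eps))$\\
$f=\kappa$ nodes & $O(\frac1\eps\log\frac1\eps)$ & $\Theta(1/\eps)$\\
$\kappa<f<2\kappa$ nodes & not covered & $\Theta(\sqrt{f-\kappa}/\eps)$\\
$f\ge2\kappa$ nodes & not covered & $\Theta(f/(\sqrt\kappa\,\eps))$
\end{tabular}
\end{center}
In the example above, the answer is therefore $\Theta(\sqrt\kappa)$. The upper bounds hold for graphs of every size and for arbitrary node weights, and the detectors can be found in randomized polynomial time. For edge failures we also obtain a bound in terms of the total effective resistance of the failed edges, which applies to any connected graph.

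\medskip
\noindent{\bf Related work. }
The bounds of \cite{K00} come from VC-dimension and $\eps$-nets \cite{HW87}. For node failures, their dependence on $f$ was reduced by Fakcharoenphol~\cite{F01}, and then made linear by Feige and Mahdian~\cite{FM06}. These results ignore connectivity, and no bound that does so can be smaller than order $f/\eps$ (take $\kappa=1$ above).

The linearization used in \cite{GHP} originates with Herbster, Lever and Pontil~\cite{HLP}, and was combined with random spanning trees by Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ}. In those papers the tree belongs to the algorithm, and guarantees in expectation refer to a labeling fixed before the tree is drawn. A detection set has to work against all failures at once. We therefore average over the tree after the detectors have been fixed, together with a ghost sample in the manner of Vapnik and Chervonenkis~\cite{VC71}. The quantity we control for edges, the boundary-to-weight ratio of sets that avoid the chosen nodes, is the label selection objective of Guillory and Bilmes~\cite{GB09}. Resampling to remove a logarithm is familiar in computational geometry~\cite{CF90}.

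For nodes, the usual substitute for a packing of spanning trees is a packing of connected dominating sets, which loses a factor logarithmic in the size of the graph~\cite{CGK}. We rely instead on the reduction lemma for element-connectivity \cite{HO96,CS07,CK14}. The ``legs'' in our proof resemble those in the spider decomposition of Chuzhoy and Khanna~\cite{ChK08}.

In short, our question comes from \cite{KSS} and our method from \cite{GHP}. We begin with a reduction that serves both kinds of failure.

\section{Full and partial detection}\label{s:red}

This section shows that it is enough to protect a constant fraction of an arbitrary weight distribution.

\medskip
\noindent{\bf Preliminaries. }
Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. It is \emph{$\kappa$-connected} if $n>\kappa$ and it stays connected after the deletion of any $\kappa-1$ or fewer nodes. For $A\subseteq V$, let $\delta(A)$ be the set of edges with exactly one end in $A$. Let $N(A)$ be the set of nodes outside $A$ that have a neighbor in $A$, and let $N[A]=A\cup N(A)$. Measures on $V$ are nonnegative, and $|\nu|=\nu(V)$.

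Fix a probability measure $\mu$ on $V$; the classical choice is the uniform one. A \emph{failure} deletes a set of edges or a set of nodes. It is an \emph{$\eps$-failure} if there are two sets of surviving nodes, each of weight at least $\eps$, with no surviving path between them. A nonempty set $D$ of detectors \emph{detects} a failure if a detector is deleted or two detectors end up in different components.

Suppose an $\eps$-failure goes undetected. Let $A$ be the set of surviving nodes outside the component that contains $D$. At most one of the two separated sets meets that component, so $\mu(A)\ge\eps$. Moreover,
\begin{equation}\label{e:undetected}
\begin{array}{lll}
\text{for an edge failure,} & A\cap D=\emptyset & \text{and all of $\delta(A)$ has failed;}\\
\text{for a node failure,} & N[A]\cap D=\emptyset & \text{and all of $N(A)$ has failed.}
\end{array}
\end{equation}
Accordingly, we say that $D$ \emph{misses} $A$ if $A\cap D=\emptyset$ in the edge setting, and if $N[A]\cap D=\emptyset$ in the node setting. Our task is to ensure that every missed set with a small boundary is light.

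Let $\cA$ be a family of subsets of $V$, with costs $c:\cA\to[1,\infty)$. A \emph{round} with constants $\alpha\ge1$ and $0<\beta<1$ is a randomized procedure that takes any probability measure $\nu$ on $V$ and any integer $s\ge1$. It returns a set $D$ and a residual measure $\nu^+$ such that $\E|D|\le\alpha s$, $\E|\nu^+|\le\beta$, and, for every outcome,
\begin{equation}\label{e:round}
\nu(A)\le\nu^+(A)+c(A)/s\qquad\text{for all $A\in\cA$ missed by $D$.}
\end{equation}

\begin{theorem}\label{t:boost}
Suppose a round exists. Then for every probability measure $\mu$ and integer $s\ge1$ there is a nonempty set $D$ of size $O(s)$ such that $\mu(A)\le c(A)/s$ for all $A\in\cA$ missed by $D$. The hidden constant depends only on $\alpha$ and $\beta$.
\end{theorem}

The proof runs rounds with geometrically decreasing budgets, each on the residual measure of the previous one. All proofs are in Appendix~\ref{s:proofs}.

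\section{Detecting edge failures}\label{s:edge}

Let $T$ be a random spanning tree of $G$, with any distribution. For $E'\subseteq E$ put
\[
\varphi(E')=\E|E'\cap T|=\sum_{e\in E'}\Pr[e\in T].
\]
Two distributions are of interest. If $T$ is uniform, then $\Pr[e\in T]$ is the effective resistance of $e$ (see \cite{LP}), and $\varphi(\delta(A))$ is the resistance-weighted cut-size used in \cite{GHP}. For the second, recall that a $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees \cite{NW61,T61}. If $G$ is $\lambda$-edge-connected, we double its edges and pick one of these trees at random. This gives $\varphi(E')\le2|E'|/\lambda$.

\subsection{Linearizing a tree}

Consider a tree with at least two marked leaves. A depth-first tour is a closed walk that traverses every edge once in each direction. It orders the marked leaves cyclically, and it splits into \emph{segments}, each running from a marked leaf to its \emph{successor}. No directed edge is used twice. Hence, for every set $K$ of nodes of the tree,
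\begin{equation}\label{e:tour}
\#\{\text{segments that step out of }K\}\ \le\ \#\{\text{tree edges with exactly one end in }K\}.
\end{equation}

Our marked leaves will stand for $2s$ independent sample points $x_1,\dots,x_{2s}$. Once the tours are fixed, we draw a uniformly random set $R$ of $s$ indices. Indices in $R$ are \emph{real}, and their points become detectors. The other indices are \emph{ghosts}. For any $i\ne j$,
\begin{equation}\label{e:quarter}
\Pr[\,i\notin R,\ j\in R\,]=\frac12\cdot\frac{s}{2s-1}\ge\frac14 .
\end{equation}

\subsection{Upper and lower bounds}

By \eqref{e:quarter}, on average at least half of the ghosts are followed by a detector. By \eqref{e:tour}, a missed set with few cut edges in the tree contains few such ghosts. These two facts already give a round.

\begin{theorem}\label{t:edge}
Let $G$ be connected and let $\mu$ be a probability measure on $V$.
\begin{enumerate}
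\item For every $\phi\ge1$ and $\eps\in(0,1)$, some set of $O(\phi/\eps)$ nodes detects all edge $\eps$-failures $E'$ with $\varphi(E')\le\phi$.
\item If $G$ is $\lambda$-edge-connected and $f\ge\lambda$, then $O(f/(\lambda\eps))$ nodes suffice to detect all $\eps$-failures of at most $f$ edges.
\end{enumerate}
Conversely, for all $f\ge\lambda\ge1$ and $\eps\le1/8$, some $\lambda$-edge-connected graph with uniform $\mu$ requires more than $f/(16\lambda\eps)$ detectors.
\end{theorem}

\section{Limits on detecting node failures}\label{s:lower}

From now on $G$ is $\kappa$-connected and at most $f\ge\kappa$ nodes fail. We write
\[
r=f-\kappa+1,\qquad \Gamma=\sqrt{fr/\kappa}.
\]
Since $\kappa r-f=(\kappa-1)(f-\kappa)\ge0$, we have $\Gamma\ge f/\kappa\ge1$.

We first observe that uniform sampling, the method of \cite{K00,KSS}, gains nothing from node connectivity once $f\ge2\kappa$.

\begin{proposition}\label{p:sample}
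For all $f\ge\kappa\ge1$ and $\eps\le1/8$ there are arbitrarily large $\kappa$-connected graphs, with uniform $\mu$, on which a uniform sample of at most $r/(8\eps)$ nodes is a detection set with probability tending to $0$.
\end{proposition}

In those graphs the connectivity is supplied by a few nodes of high degree, which the sample does not find. One might hope that a single detector on such a node would be enough. However, the adversary can spare this node and delete some of its neighbors instead. Sparing $u$ detectors while cutting off $u$ pieces of the network costs about $u^2$ additional failures. This leads to a lower bound for every placement.

\begin{theorem}\label{t:lower}
For all $f\ge\kappa\ge1$ and $\eps\le1/8$ there are arbitrarily large $\kappa$-connected graphs, with uniform $\mu$, in which detecting all $\eps$-failures of at most $f$ nodes requires more than $\Gamma/(128\eps)$ detectors.
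\end{theorem}

In particular, no bound that depends only on $f/\kappa$ and $\eps$ is possible.

\section{The Node Failure Case}\label{s:node}

We now match Theorem~\ref{t:lower} on every graph. As a warm-up, let us see where the argument of Section~\ref{s:edge} breaks down. A single failed node can remove many edges of a tree, so \eqref{e:tour} no longer limits the number of ghosts that are cut off.

Yet \eqref{e:tour} still says something useful. Suppose a small set $Z$ of nodes interrupts many segments. Then deleting $Z$ must leave many pieces that hang from $Z$ by a single tree edge. We call such pieces \emph{legs}. If we put a detector on a node of $Z$, an undetected failure cannot delete that node, and has to cut its legs one at a time. It remains to find a set $Z$ that does not depend on the ghosts. A minimum cut between the real sample and the bulk of the weight turns out to be such a set.

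\subsection{Algorithm and analysis}

Algorithm~\ref{a:round} is the core of a round. It applies to measures without heavy atoms, and a preliminary step reduces the general case to this one. Either the first sample already protects a constant fraction of the weight, or the cut $Z$ is small and the second sample does. The parameter $w$ balances the two cases.

\begin{algorithm}[ht]
{\bf Input:} a $\kappa$-connected graph, integers $f\ge\kappa$ and $s\ge1$, and a probability measure $\sigma$ with $\sigma(v)\le1/(80s\kappa)$ for all $v$.\\
{\bf Parameters:} $w=\lceil\sqrt{\kappa r/f}\,\rceil$ and $F=s\kappa/w$.
\begin{enumerate}
\item Draw $s$ nodes independently from $\sigma$, and let $D_1$ be the set drawn.
\item Among the sets $A$ with $N[A]\cap D_1=\emptyset$, find a minimizer $A^*$ of $F\sigma(V\setminus A)+|N(A)|$.\\ Put $Z=N(A^*)$.
\item Put each node of $Z$ into $Y$ independently with probability $w/\kappa$.
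\end{enumerate}
{\bf Output:} the detectors $D_1\cup Y$ and the residual measure $\sigma^+$ defined in \eqref{e:residual}.
\caption{Sampling from the weights and from a minimum cut\label{a:round}}
\end{algorithm}

\begin{theorem}\label{t:node}
Let $G$ be $\kappa$-connected, let $\mu$ be a probability measure on $V$, and let $f\ge\kappa$ and $\eps\in(0,1)$. There is a set $D$ of
\[
O\Bigl(\frac1\eps\sqrt{\frac{f(f-\kappa+1)}{\kappa}}\,\Bigr)
\]
nodes that meets $N[A]$ whenever $\mu(A)\ge\eps$ and $|N(A)|\le f$. In particular, $D$ detects all $\eps$-failures of at most $f$ nodes. A randomized polynomial-time algorithm finds such a set with probability at least $1/3$.
\end{theorem}

\begin{remark}
The theorem extends to mixed failures of $f$ nodes and edges when $\mu$ is uniform and $f\le\eps n/2$. Take the cut-off set $A$, and remove from it the endpoint of each failed edge that leads to the detectors' component. What is left is a missed set of weight at least $\eps/2$ with at most $f$ neighbors, so it suffices to apply the theorem with $\eps/2$.

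It matters that the loss of a detector raises the alarm. If one insists on two \emph{surviving} detectors being separated, then the graphs of Proposition~\ref{p:sample} require more than $r/(8\eps)$ detectors under any placement. For that stronger notion, connectivity thus saves nothing when $f\ge2\kappa$. We do not determine its optimal size for $f<2\kappa$. We have not tried to optimize constants.
\end{remark}

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Missing proofs from Section~\ref{s:red}}

\begin{proof}[Proof of Theorem~\ref{t:boost}]
Let $b=\sqrt\beta$ and $q=\lceil4s/(1-b)\rceil$, and let $J$ be the least integer with $qb^J<1$. For $0\le j<J$ put $s_j=\lceil qb^j\rceil\le2qb^j$.

Start from $\mu_0=\mu$. At step $j$, let $m_j=|\mu_j|$ and run a round on $\mu_j/m_j$ with budget $s_j$. If it returns $D_j$ and $\nu^+$, put $\mu_{j+1}=m_j\nu^+$. (If $m_j=0$, put $D_j=\emptyset$ and $\mu_{j+1}=0$.) By induction, $\E m_j\le b^{2j}$ for all $j\le J$.

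Let $D$ be the union of the $D_j$. If $D$ misses $A\in\cA$, so does every $D_j$. Summing \eqref{e:round} over the steps and using $c(A)\ge1$ gives
\[
\mu(A)\le c(A)\,\Lambda,\qquad\text{where}\quad \Lambda=m_J+\sum_{j<J}\frac{m_j}{s_j}.
\]
The random variable $\Lambda$ does not depend on $A$. Since $b^{2J}<b^J/q$,
\[
\E\Lambda\le\sum_{j\le J}\frac{b^j}{q}\le\frac1{4s},\qquad\text{and also}\qquad \E|D|\le\frac{2\alpha q}{1-b}.
\]
By Markov's inequality, with probability at least $1/2$ we have both $\Lambda\le1/s$ and $|D|\le8\alpha q/(1-b)$. If $D$ is empty, add any node to it.
\end{proof}

\subsection{Missing proofs from Section~\ref{s:edge}}

Two of our lower bounds use the same construction. Let $H$ be a rooted tree and let $k\ge1$. The graph $G(H,k)$ has a clique $\{(t,1),\dots,(t,k)\}$ for each node $t$ of $H$. For each edge $tt'$ of $H$ and each $p\le k$, it has the edge $(t,p)(t',p)$. For each leaf $t$ it has $M$ further nodes, each joined to the whole clique of $t$. These $M$ nodes form the \emph{body} of $t$. The body and the clique of a leaf together form a \emph{gadget}. We take any $M$ for which the bodies hold at least half of all nodes.

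This graph is $k$-connected, and hence $k$-edge-connected. Indeed, after deleting fewer than $k$ nodes, some copy $H\times\{p\}$ is intact, and every other surviving node is adjacent to it.

\begin{proof}[Proof of Theorem~\ref{t:edge}]
Let $\cA$ consist of the nonempty proper subsets of $V$, and let $c(A)=\varphi(\delta(A))$. Every spanning tree meets $\delta(A)$, so $c(A)\ge1$. We construct a round.

Draw $x_1,\dots,x_{2s}$ from $\nu$, and draw $T$, all independently. For each $i$, attach to $T$ a marked leaf named $i$ at $x_i$, and fix a tour. Then draw $R$ and put $D=\{x_i:i\in R\}$. Let $\cF$ denote $R$ together with the real points. Define
\[
\nu'(v)=\frac1s\,\E\bigl[\,\#\{i\notin R:\ x_i=v\text{ and the successor of $i$ is real}\}\ \big|\ \cF\,\bigr].
\]
Given $\cF$, the $s$ ghost points are still distributed as $\nu$, so $\nu'\le\nu$. By \eqref{e:quarter}, $\E|\nu'|\ge1/2$.

Fix $\cF$ and a set $A\in\cA$ that $D$ misses. Let $K$ consist of $A$ and the marked leaves attached to it. If $x_i\in A$ and the successor of $i$ is real, then the segment starting at $i$ steps out of $K$. By \eqref{e:tour}, there are at most $|\delta(A)\cap T|$ such indices. Since $T$ is independent of $\cF$, we get $\nu'(A)\le c(A)/s$. Thus $D$ and $\nu^+=\nu-\nu'$ form a round with $\alpha=1$ and $\beta=1/2$.

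Part 1 follows from Theorem~\ref{t:boost} with $s=\lfloor\phi/\eps\rfloor+1$, together with \eqref{e:undetected}. Part 2 is the case $\phi=2f/\lambda$ for the second tree distribution of Section~\ref{s:edge}.

For the lower bound, let $a=\lfloor f/\lambda\rfloor$ and $h=\lfloor a/(2\eps)\rfloor\ge4a$. Take $G(H,\lambda)$, where $H$ is a star with $h$ leaves. If $|D|\le h/2$, then some $a$ gadgets contain no detector. For each of them, delete the $\lambda$ edges that join it to the central clique. This cuts off weight at least $a/(2h)\ge\eps$. The rest is connected, contains $D$, and has weight at least $1/4$. Hence a detection set has more than $h/2\ge f/(16\lambda\eps)$ nodes.
\end{proof}

\subsection{Missing proofs from Section~\ref{s:lower}}

\begin{proof}[Proof of Proposition~\ref{p:sample}]
Let $h=\lfloor r/(2\eps)\rfloor\ge4r$. Form a tree by attaching $h$ paths of $M$ nodes each to a center. Add a clique $Q$ of $\kappa-1$ nodes, joined to every node of the tree. Deleting fewer than $\kappa$ nodes leaves either a node of $Q$ or the whole tree, so the graph is $\kappa$-connected.

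If $|D|\le r/(8\eps)\le h/2$, then some $r$ paths contain no detector. Delete $Q$ and the first node of each of these paths, which is $f$ nodes in all. For large $M$, the weight cut off is at least $r/(2h)\ge\eps$, and the component of the center has weight at least $1/2$. All detectors outside $Q$ lie in this component. So the failure is detected only if $D$ meets $Q$. For a uniform sample, the probability of this tends to $0$ as $M$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put
\[
u=\bigl\lfloor\sqrt{\min(r,\kappa)}\bigr\rfloor,\qquad
a=\Bigl\lfloor\frac{f}{\kappa+u(u-1)}\Bigr\rfloor,\qquad
h=\Bigl\lfloor\frac{a}{4\eps}\Bigr\rfloor .
\]
Since $\kappa+u(u-1)\le\min(f,2\kappa)$, we have $a\ge1$ and $a\ge f/(4\kappa)$. Also $h\ge2a$ and $h\ge a/(8\eps)$.

Take $G(H,\kappa)$, where the root of $H$ has $h$ children and each child has $2u$ leaves below it. The \emph{cluster} of a child $t$ consists of its clique and the $2u$ gadgets below it.

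Suppose $|D|\le uh/2$. Then at least $h/2\ge a$ clusters contain at most $u$ detectors each. Choose $a$ of them. In each chosen cluster, with top node $t$, do the following.
\begin{itemize}
\item Select $u$ gadgets that contain no detector.
\item Fix $P\subseteq\{1,\dots,\kappa\}$ with $1\le|P|\le u$ that contains every $p$ with $(t,p)\in D$.
\item Delete $(t,p)$ for all $p\notin P$. Delete $(t',p)$ for all $p\in P$ and all selected leaves $t'$.
\end{itemize}
Each chosen cluster loses $\kappa+|P|(u-1)\le\kappa+u(u-1)$ nodes. So at most $f$ nodes are deleted, and none of them is a detector.

Every edge leaving a selected gadget has lost an endpoint. The weight cut off is therefore at least $\frac12\cdot\frac{au}{2uh}\ge\eps$. All other surviving nodes lie in one component, because for $p\in P$ the node $(t,p)$ joins the unselected gadgets of its cluster to the root clique. This component contains $D$ and at least half of the gadgets, so its weight is at least $1/4$. We have found an undetected $\eps$-failure.

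A detection set thus has size greater than
\[
\frac{uh}{2}\ \ge\ \frac{f\sqrt{\min(r,\kappa)}}{128\,\kappa\,\eps}\ \ge\ \frac{\Gamma}{128\,\eps}.
\]
The last step uses $f\ge\kappa$ when $r\le\kappa$, and $f\ge r$ when $r>\kappa$.
\end{proof}

\subsection{Ancillary results, and missing proofs from Section~\ref{s:node}}

\subsubsection*{A digression on disjoint trees}

In a multigraph with a designated set of terminals, two terminals are \emph{$\kappa$-element-connected} if they are joined by $\kappa$ paths that pairwise share no edge and no non-terminal. We use the following known result.

\begin{lemma}[\cite{HO96,CS07}; see also \cite{CK14}]\label{l:reduction}
Suppose every two terminals are $\kappa$-element-connected, and let $e$ be an edge between two non-terminals. Then this property is preserved by deleting $e$, or it is preserved by contracting $e$.
\end{lemma}

Let $x_1,\dots,x_{2s}$ be nodes of $G$, not necessarily distinct. To \emph{mark} a tree in $G$, we add one new leaf named $i$ for each index $i$ such that the tree meets $N[x_i]$. The leaf is attached to a node of that intersection. In a family of marked trees, a \emph{chain} from $i$ to $j$ is a sequence
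\[
i=i_0,\ \tau_1,\ i_1,\ \dots,\ \tau_k,\ i_k=j
\]
of distinct indices and distinct trees, in which each $\tau_h$ has leaves named $i_{h-1}$ and $i_h$.

\begin{lemma}\label{l:trees}
If $G$ is $\kappa$-connected, one can find in polynomial time node-disjoint trees in $G$ such that, after marking, every two distinct indices are joined by $\kappa$ chains no two of which share a tree.
\end{lemma}

\begin{proof}
For each $i$, add a terminal adjacent to all of $N[x_i]$. The nodes of $G$ are the non-terminals. Each set $N[x_i]$ has more than $\kappa$ nodes, so fewer than $\kappa$ nodes cannot separate two of these sets in $G$. By Menger's theorem, every two terminals are $\kappa$-element-connected.

Apply Lemma~\ref{l:reduction}, discarding loops, until no edge joins two non-terminals. Each choice between deletion and contraction can be made by maximum flow computations. Every remaining non-terminal results from contracting a connected subset of $V$, and these subsets are disjoint. Take a spanning tree of each. In the final graph, paths alternate between terminals and non-terminals, so they give the required chains.
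\end{proof}

\begin{lemma}\label{l:exit}
Let $A\subseteq V$. Consider a walk in a marked tree that starts at a leaf $i$ with $x_i\in A$. Suppose it ends at a leaf $j$ with $x_j\notin N[A]$, or at a node of $V\setminus N[A]$. Then it meets $N(A)$.
\end{lemma}

\begin{proof}
We may assume that the walk is a simple path, so that its nodes in $V$ form a path of $G$. The first of them lies in $N[x_i]\subseteq N[A]$. The last lies outside $A$, since $x_j\notin N[A]$ implies $N[x_j]\cap A=\emptyset$. The first one outside $A$ therefore lies in $N(A)$.
\end{proof}

\subsubsection*{Analysis of Algorithm~\ref{a:round}}

In the rest of the appendix, $\cA=\{A\subseteq V:|N(A)|\le f\}$. From $f\le\kappa r$ and $r\le f$ we get
\begin{equation}\label{e:w}
1\le w\le\kappa,\qquad fw/\kappa\le2\Gamma,\qquad r/w\le\Gamma .
\end{equation}

\begin{lemma}\label{l:core}
The output of Algorithm~\ref{a:round} satisfies $\E|D_1\cup Y|\le2s$ and $\E|\sigma^+|\le79/80$. For every outcome, $\sigma(A)\le\sigma^+(A)+2\Gamma/s$ for all $A\in\cA$ missed by $D_1\cup Y$.
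\end{lemma}

\begin{proof}
We construct measures $\nu_1,\nu_2\le\sigma$, which represent the weight protected by $D_1$ and by $Y$, respectively.

\medskip
\noindent\emph{Step 1: the minimum cut.}
Build a flow network with a source, a sink, and two nodes $v^-,v^+$ for each $v\in V$. Its arcs are:
\begin{itemize}
\item from the source to $v^+$, with capacity $F\sigma(v)$;
\item from $v^-$ to $v^+$, with capacity $1$;
\item from $v^+$ to $y^-$ for each $y\in N[v]$, with infinite capacity;
\item from $v^+$ to the sink for each $v\in N[D_1]$, with infinite capacity.
\end{itemize}
For a set $A$ missed by $D_1$, let $X_A=\{v^+:v\in A\}\cup\{v^-:v\in N[A]\}$. The only arcs leaving $X_A$ are the $|N(A)|$ unit arcs of the nodes in $N(A)$. So the source together with $X_A$ forms a cut of capacity $F\sigma(V\setminus A)+|N(A)|$.

Conversely, take any cut of finite capacity, and let $A$ be the set of $v$ with $v^+$ on the source side. Then $D_1$ misses $A$, the source side contains $X_A$, and the capacity is at least $F\sigma(V\setminus A)+|N(A)|$. Hence $A^*$ is found by a minimum cut computation. We break ties so that it is a function of $D_1$.

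Let $F\nu_1(v)$ be the flow from the source to $v^+$ in a maximum flow. Then $\nu_1\le\sigma$ and
\begin{equation}\label{e:mincut}
|\nu_1|=\sigma(V\setminus A^*)+|Z|/F .
\end{equation}
In particular $|Z|\le F$, so $\E|Y|\le Fw/\kappa=s$. If $D_1$ misses $A\in\cA$, flow conservation on $X_A$ and \eqref{e:w} give
\begin{equation}\label{e:nu1}
\nu_1(A)\le f/F\le2\Gamma/s .
\end{equation}

\medskip
\noindent\emph{Step 2: ghosts and legs.}
We realize the sample $D_1$ as follows. Draw $x_1,\dots,x_{2s}$ independently from $\sigma$, and take the marked trees of Lemma~\ref{l:trees}. Root each tree at a node of $V$, and fix a depth-first tour. For each index $i$, fix $\kappa$ distinct trees $\tau$ that have a leaf $i$ and at least one other marked leaf; the first trees of $\kappa$ chains from $i$ will do. Call the resulting $2s\kappa$ pairs $(i,\tau)$ \emph{slots}. Only now draw $R$, and put $D_1=\{x_i:i\in R\}$.

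A slot $(i,\tau)$ is \emph{crossing} if $i$ is a ghost, $x_i\in A^*$, and the successor of $i$ in $\tau$ is real. By \eqref{e:quarter}, the first and third conditions hold for at least $s\kappa/2$ slots in expectation. The ghost points are independent of $A^*$. The expected number of crossing slots is therefore at least
\[
s\kappa/2-s\kappa\,\E\,\sigma(V\setminus A^*).
\]

Delete $Z$ from all the marked trees. For each resulting component $K$, let $b(K)$ be the number of tree edges between $K$ and $Z$. By Lemma~\ref{l:exit} applied to $A^*$, the segment of a crossing slot meets $Z$, so it steps out of the component in which it starts. By \eqref{e:tour}, at most $b(K)$ crossing slots have their leaf in $K$.

At most one of these $b(K)$ edges leads from $K$ towards the root. So if $b(K)\ge2$, at least $b(K)/2$ of them join a node of $Z$ to its parent. The trees are disjoint, so there are at most $|Z|$ such edges altogether. It follows that at most $2|Z|$ crossing slots have their leaf in a component with $b(K)\ge2$.

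Every other crossing slot $(i,\tau)$ has its leaf in a component $K$ with $b(K)=1$, and is the only crossing slot there. We call $K$ a \emph{leg owned by $i$}, and its unique tree neighbor in $Z$ its \emph{hub}. Legs have the following properties.
\begin{itemize}
\item[(a)] Distinct legs are disjoint.
\item[(b)] A ghost owns at most $\kappa$ legs. They lie in distinct trees, and so have distinct hubs.
\item[(c)] A tree that contains a leg has a real leaf. The leg itself contains no real leaf, by Lemma~\ref{l:exit} applied to $A^*$.
\end{itemize}
Let $L$ be the number of legs. Using \eqref{e:mincut} and $F\le s\kappa$,
\begin{equation}\label{e:legs}
\E L\ \ge\ s\kappa/2-s\kappa\,\E\,\sigma(V\setminus A^*)-2\,\E|Z|\ \ge\ s\kappa\bigl(\tfrac12-2\,\E|\nu_1|\bigr).
\end{equation}

\medskip
\noindent\emph{Step 3: routes.}
For each ghost $i$, fix $\kappa$ chains from $i$ to a real index, no two sharing a tree. Stop each chain at its first tree that has a real leaf, and let it end at such a leaf. In each tree of the stopped chain, join the two relevant leaves by a path. Call the union of these paths a \emph{route} of $i$. The $\kappa$ routes of $i$ are pairwise disjoint.

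A route meets at most one leg. Indeed, by (c) only its last path can meet a leg. A leg is attached to the rest of its tree by a single edge, so a path that meets it has an end in it. By (c) again, that end is not the real leaf.

Let $U_i$ be the set of hubs of the legs that are owned by $i$ or met by a route of $i$. Then $|U_i|\le2\kappa$. Nothing defined so far depends on $Y$.

\medskip
\noindent\emph{Step 4: the weight protected by $Y$.}
Call a leg \emph{guarded} if its hub is in $Y$. For a ghost $i$, put
\[
g_i=\begin{cases}\text{the number of guarded legs owned by $i$}&\text{if }|U_i\cap Y|\le5w,\\ 0&\text{otherwise.}\end{cases}
\]
By (b), $0\le g_i\le5w$.

Condition on everything except $Y$, and consider a leg owned by $i$, with hub $z$. We have $z\in Y$ with probability $w/\kappa$. Independently of this, $|(U_i\setminus\{z\})\cap Y|$ has mean at most $2w$, so it is at most $4w$ with probability at least $1/2$. When both events occur, the leg counts towards $g_i$, because $1+4w\le5w$. Hence $\E\sum_ig_i\ge\frac{w}{2\kappa}\E L$.

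Let $\cF$ denote $R$, the real points, and $Y$. Given $\cF$, the ghost points are independent draws from $\sigma$. Define
\[
\nu_2(v)=\frac1{5ws}\ \E\Bigl[\ \sum_{i\notin R:\ x_i=v}g_i\ \Big|\ \cF\,\Bigr].
\]
Then $\nu_2\le\sigma$. By \eqref{e:legs}, $\E|\nu_2|\ge\E L/(10s\kappa)\ge\frac1{20}-\frac15\E|\nu_1|$. Therefore
\begin{equation}\label{e:progress}
\E\bigl(|\nu_1|+|\nu_2|\bigr)\ge1/20 .
\end{equation}

\medskip
\noindent\emph{Step 5: missed sets have little protected weight.}
Fix $\cF$ and a set $A\in\cA$ missed by $D_1\cup Y$. Put
\[
S=N(A),\qquad g(A)=\sum_{i\notin R:\ x_i\in A}g_i .
\]
Consider a guarded leg owned by some $i$ with $x_i\in A$. Its hub lies outside $N[A]$. By Lemma~\ref{l:exit}, the path from leaf $i$ to the hub meets $S$, and it does so inside the leg. Thus at least $g(A)$ guarded legs contain a node of $S$. By (a), $g(A)\le f$.

If $f>2\kappa$, then $f\le2r$, and \eqref{e:w} gives $\nu_2(A)\le f/(5ws)\le\Gamma/s$.

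Now let $f\le2\kappa$. We claim that
\begin{equation}\label{e:excess}
g(A)\le f-\kappa+5w\qquad\text{whenever no ghost point lies in $S$.}
\end{equation}
We may assume that $g_i>0$ for some ghost $i$ with $x_i\in A$. Under the hypothesis of \eqref{e:excess}, every sample point lies either in $A$ or outside $N[A]$. Each stopped chain of $i$ begins with an index of the first kind and ends with one of the second. So some path of the corresponding route runs from the first kind to the second, and by Lemma~\ref{l:exit} it meets $S$. The routes of $i$ therefore contain at least $\kappa$ nodes of $S$.

The legs met by these routes lie in distinct trees, so they have distinct hubs, all in $U_i$. Since $g_i>0$, at most $5w$ of them are guarded. Hence at least $g(A)-5w$ legs contain a node of $S$ and avoid all routes of $i$. This gives $f\ge|S|\ge\kappa+g(A)-5w$, which is \eqref{e:excess}.

If some ghost point does lie in $S$, we use $g_i\le5w$ instead. In both cases,
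\[
g(A)\le f-\kappa+5w+5w\cdot\#\{(i,j):\ i\ne j\text{ are ghosts},\ x_i\in A,\ x_j\in S\}.
\]
The bound on the atoms of $\sigma$ gives $\sigma(S)\le2\kappa/(80s\kappa)=1/(40s)$. Taking expectations given $\cF$ and using \eqref{e:w}, we obtain $\nu_2(A)\le(\Gamma/5+1)/s+s\,\sigma(S)\sigma(A)$. So for every $f\ge\kappa$,
\begin{equation}\label{e:nu2}
\nu_2(A)\le2\Gamma/s+\sigma(A)/40 .
\end{equation}

\medskip
\noindent\emph{Step 6: the residual measure.}
Put
\begin{equation}\label{e:residual}
\sigma^+=\tfrac{81}{80}\,\sigma-\tfrac12(\nu_1+\nu_2).
\end{equation}
This is nonnegative because $\nu_1,\nu_2\le\sigma$. By \eqref{e:progress}, $\E|\sigma^+|\le79/80$. By \eqref{e:nu1} and \eqref{e:nu2}, every missed $A\in\cA$ satisfies
\[
\sigma(A)-\sigma^+(A)=\tfrac12\bigl(\nu_1(A)+\nu_2(A)\bigr)-\tfrac1{80}\sigma(A)\le2\Gamma/s .\qedhere
\]
\end{proof}

We next remove the restriction on atoms.

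\begin{lemma}\label{l:spread}
For node failures there is a round with $c(A)=3\Gamma$, $\alpha=320$ and $\beta=159/160$.
\end{lemma}

\begin{proof}
Let $\nu$ and $s$ be given, and put $\theta=1/(320s\kappa)$. Every node has degree at least $\kappa$, so we can let each node choose $\kappa$ of its neighbors. The \emph{load} of $v$ is the sum of $\nu(x)/\kappa$ over the nodes $x$ that chose $v$. Call $v$ \emph{heavy} if its load exceeds $\theta$. The loads sum to $1$, so at most $320s\kappa$ nodes are heavy. Let $X$ be the set of nodes that chose at least $\kappa/2$ heavy neighbors.

Suppose first that $\nu(X)\ge1/2$. Put each heavy node into $D$ independently with probability $1/\kappa$, so that $\E|D|\le320s$. Let $\nu^+$ be the restriction of $\nu$ to $V\setminus N[D]$. A missed set $A$ is disjoint from $N[D]$, so $\nu(A)=\nu^+(A)$. Each node of $X$ lies in $N[D]$ with probability at least $1-e^{-1/2}>1/3$. Hence $\E|\nu^+|\le5/6$.

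Suppose now that $m=\nu(V\setminus X)>1/2$. Let every $x\notin X$ divide its weight equally among its chosen neighbors that are not heavy. There are more than $\kappa/2$ of these. Write the resulting measure as $m\sigma$, where $\sigma$ is a probability measure. Then $m\sigma(v)\le2\theta$ for all $v$, so $\sigma(v)\le1/(80s\kappa)$.

Let $\nu_X$ be the restriction of $\nu$ to $X$. Weight that starts in $A$ ends in $N[A]$. So for $A\in\cA$, using $f/\kappa\le\Gamma$,
\[
\nu(A)\le\nu_X(A)+m\sigma(A)+2\theta f\le\nu_X(A)+m\sigma(A)+\Gamma/s .
\]
Run Algorithm~\ref{a:round} on $\sigma$, and return $D=D_1\cup Y$ and $\nu^+=\nu_X+m\sigma^+$. By Lemma~\ref{l:core}, inequality \eqref{e:round} holds with $c(A)=3\Gamma$. The same lemma gives $\E|D|\le2s$ and $\E|\nu^+|\le1-m/80\le159/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:node}]
Apply Theorem~\ref{t:boost} to the round of Lemma~\ref{l:spread}, with $s=\lfloor3\Gamma/\eps\rfloor+1$. We obtain a set $D$ of size $O(\Gamma/\eps)$ such that every missed $A$ with $|N(A)|\le f$ has $\mu(A)<\eps$. By \eqref{e:undetected}, $D$ detects all $\eps$-failures of at most $f$ nodes.

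It remains to bound the running time. If $s\ge n$, take $D=V$. Otherwise there are $O(\log n)$ rounds, each with budget $O(n)$. Every step is a polynomial-time computation, apart from the conditional expectation that defines $\nu_2$.

Each value $\nu_2(v)$ is the mean of a $[0,1]$-valued variable, which we can sample in polynomial time by redrawing the ghosts. Consider a round with budget $s_j$. By Hoeffding's inequality, polynomially many samples give a nonnegative rational estimate of $\nu^+$ with $\ell_1$ error at most $(1-\beta)/(2s_j)$. We take enough samples that all estimates are this accurate with probability at least $5/6$.

For the analysis, imagine that any inaccurate estimate is replaced by the exact value. The resulting procedure is a round with cost $3\Gamma+1\le4\Gamma$ and constants $\alpha$ and $(1+\beta)/2$. With $s=\lfloor4\Gamma/\eps\rfloor+1$, the construction in the proof of Theorem~\ref{t:boost} then succeeds with probability at least $1/2$. The actual algorithm differs from it with probability at most $1/6$, and so succeeds with probability at least $1/3$.
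\end{proof}

\end{document}
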